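\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{disint}{Disintegration Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\dmk}{\mathcal{MK}^{\sigma}_{p,q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fo}{\mathfrak{o}}
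\newcommand{\fc}{\mathfrak{c}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Disintegrated optimal transport by reweighting the base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Kitagawa and Takatsu on completeness, separability, geodesics, and duality for the disintegrated Monge--Kantorovich metrics of a metric fiber bundle. Multiplying a measure by a positive function on the base leaves its conditional measures unchanged. As a result, one application of the classical Kantorovich theorem on the total space gives both the dual formula and the couplings from which geodesics are built. The argument uses no local trivializations and applies to any continuous map between complete, separable metric spaces. It also removes the assumptions that the fiber be ball convex or locally compact.
\end{abstract}
\maketitle

\section{Introduction}
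Fix $1\leq p<\infty$. For a complete, separable metric space $(X,\dist_X)$, write $\cP(X)$ for its set of Borel probability measures, $\cP_p(X)$ for those whose $p$th moment is finite, and $\Pi(\mu,\nu)$ for the set of measures in $\cP(X^2)$ with marginals $\mu$ and $\nu$. The \emph{$p$-Monge--Kantorovich metric}
\[
\mk_p^X(\mu,\nu)\coloneqq\inf_{\gamma\in\Pi(\mu,\nu)}\|\dist_X\|_{L^p(\gamma)}
\]
makes $\cP_p(X)$ complete and separable, and convergence in this metric implies weak convergence \cite[Theorems~6.18 and~6.9]{Villani09}. We call a minimizer $\gamma$ a \emph{$p$-optimal coupling}.

Kitagawa and Takatsu \cite{KT} studied a variant in which mass moves only inside the fibers of a bundle. The purpose of this paper is to give a simpler proof of their main theorem. The bundle structure turns out to play no role, so we begin without it. From now on, $\pi\colon E\to\Omega$ is a continuous map between complete, separable metric spaces, and $\sigma\in\cP(\Omega)$. We use the closed sets
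\[
E_\omega\coloneqq\pi^{-1}(\{\omega\})\subset E,\qquad
F\coloneqq\{(u,v)\in E^2\mid \pi(u)=\pi(v)\}.
\]
Each fiber $E_\omega$ carries the restriction of $\dist_E$, so $\cP_p(E_\omega)$ sits isometrically in $\cP_p(E)$.

A \emph{kernel} is a map $\mu^\bullet\colon\Omega\to\cP(X)$ such that $\omega\mapsto\mu^\omega(A)$ is Borel for each Borel set $A\subset X$. For $\lambda\in\cP(\Omega)$, the symbol $\mu^\bullet\otimes\lambda$ stands for the measure $A\mapsto\int_\Omega\mu^\omega(A)\,d\lambda(\omega)$ on $X$. Pushforward by a map $f$ is written $f_\sharp$.

\begin{disint}[{\cite[Chapter III, 70 and 72]{DM}}]
Let $X$ be a complete, separable metric space, $f\colon X\to\Omega$ continuous, and $\fm\in\cP(X)$. Up to an $f_\sharp\fm$-null set, there is exactly one kernel $\fm^\bullet$ such that $\fm=\fm^\bullet\otimes f_\sharp\fm$ and $\fm^\omega(f^{-1}(\{\omega\}))=1$ for $f_\sharp\fm$-a.e.\ $\omega$.
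\end{disint}

Measures on $E$ are always disintegrated with respect to $\pi$.

\begin{definition}
Let $\cP_p^\sigma(E)$ consist of those $\fm\in\cP(E)$ with $\pi_\sharp\fm=\sigma$ and $\fm^\omega\in\cP_p(E_\omega)$ for $\sigma$-a.e.\ $\omega$. For $1\leq q\leq\infty$, the \emph{disintegrated $(p,q)$-Monge--Kantorovich metric} is
\[
\dmk(\fm,\fn)\coloneqq\left\|\mk_p^E(\fm^\bullet,\fn^\bullet)\right\|_{L^q(\sigma)}\in[0,\infty]
\quad\text{for }\fm,\fn\in\cP_p^\sigma(E).
\]
Given a reference measure $\fo\in\cP_p^\sigma(E)$, we set
\[
\cP^\sigma_{p,q}(E)\coloneqq\{\fm\in\cP_p^\sigma(E)\mid\dmk(\fo,\fm)<\infty\}.
\]
\end{definition}

For the dual problem, let $C_b$, $C_0$, and $C_c$ denote the continuous functions that are, respectively, bounded, vanishing at infinity, and compactly supported. A pair $(\Phi,\Psi)$ of bounded Borel functions on $E$ is \emph{admissible} if $-\Phi(u)-\Psi(v)\leq\dist_E(u,v)^p$ for all $(u,v)\in F$. Put
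\begin{align*}
\mathcal{A}_p&\coloneqq\{(\Phi,\Psi)\in C_b(E)^2\mid(\Phi,\Psi)\text{ is admissible}\},\\
\mathcal{Z}_{r',\sigma}&\coloneqq\{\zeta\in C_b(\Omega)\mid\zeta>0,\ \|\zeta\|_{L^{r'}(\sigma)}\leq1\}\quad\text{for }1\leq r'\leq\infty,\\
S_p\Psi(u)&\coloneqq\sup_{v\in E_{\pi(u)}}\bigl(-\dist_E(u,v)^p-\Psi(v)\bigr)\quad\text{for }u\in E.
\end{align*}
When $\fm$ and $\fn$ are fixed, we abbreviate
\[
J_\zeta(\Phi,\Psi)\coloneqq-\int_E(\zeta\circ\pi)\Phi\,d\fm-\int_E(\zeta\circ\pi)\Psi\,d\fn.
\]
Lastly, a \emph{minimal geodesic} in $X$ is a curve $\rho\colon[0,1]\to X$ along which $\dist_X(\rho(\tau_1),\rho(\tau_2))=|\tau_1-\tau_2|\dist_X(\rho(0),\rho(1))$. We say $X$ is \emph{geodesic} when every pair of points occurs as $(\rho(0),\rho(1))$ for such a curve. We prove the following.

\begin{theorem}\label{thm: main}
Let $\pi\colon E\to\Omega$ be a continuous map between complete, separable metric spaces. Let $1\leq p<\infty$, $1\leq q\leq\infty$, $\sigma\in\cP(\Omega)$, and $\fo\in\cP_p^\sigma(E)$.
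\begin{enumerate}
\item\label{it: complete} The function $\dmk$ is a complete metric on $\cP^\sigma_{p,q}(E)$, and for $q<\infty$ this space is separable.
\item\label{it: geodesic} If every fiber $E_\omega$ is geodesic, then so is $(\cP^\sigma_{p,q}(E),\dmk)$.
\item\label{it: duality} Suppose $p\leq q$, and let $r'$ be the exponent conjugate to $r\coloneqq q/p$. For all $\fm,\fn\in\cP_p^\sigma(E)$,
\begin{equation}\label{eqn: dual}
\dmk(\fm,\fn)^p=\sup\{J_\zeta(\Phi,\Psi)\mid(\Phi,\Psi)\in\mathcal{A}_p,\ \zeta\in\mathcal{Z}_{r',\sigma}\}.
\end{equation}
If in addition $E$ is locally compact and $C_c(E)\subset\mathcal{C}\subset C_b(E)$, then
\begin{equation}\label{eqn: dual transform}
\dmk(\fm,\fn)^p=\sup\{J_\zeta(S_p\Psi,\Psi)\mid\Psi\in\mathcal{C},\ \zeta\in\mathcal{Z}_{r',\sigma}\}.
\end{equation}
The value $\infty$ is allowed in both formulas.
\end{enumerate}
\end{theorem}

In \cite{KT}, the map $\pi$ is a \emph{metric fiber bundle} with fiber $Y$. This means that $\Omega$ is covered by open sets $U_j$ with homeomorphisms $\Xi_j\colon U_j\times Y\to\pi^{-1}(U_j)$, where each $\Xi_j(\omega,\cdot)$ is an isometry from $Y$ onto $E_\omega$. It is further assumed there that the transition maps take values in a group of isometries with bounded orbits, which we do not need. Given $y_0\in Y$ and a locally finite, continuous partition of unity $\{\chi_j\}_{j\in\N}$ with $\supp\chi_j\subset U_j$, the reference measure and the space of potentials in \cite{KT} are
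\begin{equation}\label{eqn: bundle data}
\fo\coloneqq\Bigl(\sum_{j\in\N}\chi_j\,\delta_{\Xi_j(\bullet,y_0)}\Bigr)\otimes\sigma,\qquad
\mathcal{X}_p\coloneqq\Bigl\{\xi\in C(E)\Bigm|\frac{\xi}{1+h}\in C_0(E)\Bigr\},
\end{equation}
where $h(u)\coloneqq\sum_{j\in\N}\chi_j(\pi(u))\dist_E(\Xi_j(\pi(u),y_0),u)^p$.

\begin{corollary}\label{cor: bundle}
Suppose $\pi$ is a metric fiber bundle with fiber $Y$, and take $\fo$ and $\mathcal{X}_p$ from \eqref{eqn: bundle data}. Then parts \eqref{it: complete} and \eqref{it: duality} of Theorem~\ref{thm: main} hold with $\mathcal{C}=\mathcal{X}_p\cap C_b(E)$. If $Y$ is geodesic, then so is $(\cP^\sigma_{p,q}(E),\dmk)$.
\end{corollary}
\begin{proof}
Each $\fo^\omega$ is a finitely supported probability measure on $E_\omega$, so $\fo\in\cP_p^\sigma(E)$. The function $h$ is continuous and nonnegative, so $C_c(E)\subset\mathcal{X}_p\cap C_b(E)$. Every fiber is isometric to $Y$.
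\end{proof}

\begin{remark}
Corollary~\ref{cor: bundle} contains all of \cite[Theorem~1.5]{KT}. That theorem also assumes that $Y$ is ball convex with respect to some point for the existence of geodesics, and that $Y$ is locally compact for \eqref{eqn: dual}.
\end{remark}

\subsection*{Motivation and literature}
The proof in \cite{KT}, which is the only proof of the whole statement known to us, solves a problem on each fiber and then assembles the solutions. For duality, it establishes continuity and stability of $\dist_Y^p$-transforms on a weighted Banach space and selects almost optimal potentials measurably in each chart. It then makes them continuous by the theorems of Lusin and Dugundji, and glues them with a partition of unity. For geodesics, it checks the hypotheses of the Kuratowski--Ryll-Nardzewski theorem in a space of measures on paths, which is where ball convexity enters.

We avoid these steps by means of the identity
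\begin{equation}\label{eqn: reweight}
(\zeta\circ\pi)\fm=\fm^\bullet\otimes(\zeta\sigma),
\end{equation}
which holds because $\zeta\circ\pi$ is constant on each fiber. For fixed $\zeta$, it shows that the supremum in \eqref{eqn: dual} is an ordinary Kantorovich dual problem on $E$, between two measures with the same conditional measures as $\fm$ and $\fn$. The potentials in that problem are continuous on $E$ from the start. For a suitable weight, its primal solution disintegrates into $p$-optimal couplings of $\fm^\omega$ and $\fn^\omega$. Thus neither potentials nor couplings have to be selected. Geodesics in the fibers do, and a short lemma proved below takes care of this.

Several of the ingredients are known. Fiberwise transport is described by a cost that is infinite between distinct fibers by Peszek and Poyato \cite{PP} and Hosseini, Hsu, and Taghvaei \cite{HHT} on products, and by Ledesma, Possobon, and Rodrigues \cite{LPR} on foliated manifolds. Closest to this paper is \cite[Proposition~4.4]{KT}, a supplementary result for $p=q$ that is not used in the proof of the main theorem there. For $\zeta\equiv1$, our proof of Proposition~\ref{prop: key} is essentially the proof of that result. What we add is the weight, and the observation that the weighted statement gives duality and geodesics for the full range of exponents. Dual formulas for $p=q=1$ on products, under compactness assumptions, appear in \cite{CHSW} and \cite[Proposition~3.6]{BP}. Zhang \cite{Zhang} uses measurable selection to prove a duality theorem with potentials that are measurable in the base variable.

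Completeness follows, as in \cite{KT} and earlier in Kloeckner's work on compact spaces \cite[Section~2.4]{Kloeckner}, from the Riesz--Fischer argument. General $L^q$ spaces of maps into a metric space are treated by S\'erieys and Trouv\'e \cite{ST}, who characterize completeness and separability, and by S\'erieys \cite{Serieys}, who obtains geodesics by measurable selection in the target. We do not rely on this theory. In place of approximation by simple maps, we deduce separability from that of the scalar space $L^q(\sigma)$ by one inequality, using distance functions as coordinates in the manner of Fr\'echet and Kuratowski. Our geodesics are the displacement interpolations of McCann \cite{McCann}; see \cite{Lisini} for metric spaces and \cite{CHSW, LPR} for fiberwise versions.

Section~\ref{sec: preliminaries} recalls the Kantorovich theorem and proves two measurability lemmas and the weighted statement. Section~\ref{sec: proof} proves the three parts of Theorem~\ref{thm: main} in order.

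\section{Preliminary results}\label{sec: preliminaries}
Besides the properties of $\mk_p^X$ listed in the opening paragraph, we quote one result from optimal transport.

\begin{theorem}[Kantorovich; {\cite[Theorems~4.1 and~5.10~(i)]{Villani09}}]\label{thm: Kantorovich}
Let $c\colon E^2\to[0,\infty]$ be lower semi-continuous and $\mu,\nu\in\cP(E)$. Then
\[
\min_{\gamma\in\Pi(\mu,\nu)}\int_{E^2}c\,d\gamma
=\sup\left(-\int_E\Phi\,d\mu-\int_E\Psi\,d\nu\right),
\]
where the supremum is over $\Phi,\Psi\in C_b(E)$ with $-\Phi(u)-\Psi(v)\leq c(u,v)$ for all $u,v\in E$.
\end{theorem}

We will apply it to the cost $\fc_p$ that equals $\dist_E^p$ on $F$ and $\infty$ elsewhere. This cost is lower semi-continuous since $F$ is closed, and its set of dual competitors is exactly $\mathcal{A}_p$.

\begin{remark}
The infinite values of $\fc_p$ conceal no difficulty, as this case follows quickly from that of bounded continuous costs. The costs $c_k(u,v)\coloneqq\min\{k,\dist_E(u,v)^p+k\dist_\Omega(\pi(u),\pi(v))\}$ increase to $\fc_p$. If $\gamma_k$ is a minimizer for $c_k$ and $M$ is the supremum for $\fc_p$, then $\int c_j\,d\gamma_k\leq\int c_k\,d\gamma_k\leq M$ for $j\leq k$. Let $\gamma$ be a limit point of $(\gamma_k)$ in the weakly compact set $\Pi(\mu,\nu)$. Sending $k$ and then $j$ to infinity gives $\int\fc_p\,d\gamma\leq M$, which is the nontrivial inequality.
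\end{remark}

The next two lemmas are standard.

\begin{lemma}\label{lem: kernel}
A map $\mu^\bullet\colon\Omega\to\cP_p(E)$ is a kernel if and only if it is Borel with respect to $\mk_p^E$.
\end{lemma}
\begin{proof}
The maps $\mu\mapsto\mu(A)$, with $A$ Borel, generate the Borel $\sigma$-algebra of the weak topology \cite[Theorem~17.24]{Kechris}, and the topology of $\mk_p^E$ is finer than the weak one. Conversely, $\mk_p^E(\cdot,\nu)^p$ is a supremum of weakly continuous functions by Theorem~\ref{thm: Kantorovich}, so closed balls are weakly closed in $\cP_p(E)$. By separability, every $\mk_p^E$-open set is a countable union of closed balls. Hence the two topologies on $\cP_p(E)$ have the same Borel sets.
\end{proof}

For $\fm\in\cP_p^\sigma(E)$, we change $\fm^\bullet$ on a Borel null set so that all its values lie in $\cP_p(E)$. By Lemma~\ref{lem: kernel}, the function $\mk_p^E(\fm^\bullet,\fn^\bullet)$ is then finite and Borel, and $\dmk$ is well-defined.

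The second lemma is a special case of the Jankov--von Neumann theorem (see \cite[Theorem~18.1]{Kechris}). We prove it directly by the classical device of measurable hulls.

\begin{lemma}\label{lem: section}
Let $e\colon X\to Z$ be a continuous surjection between complete, separable metric spaces, and let $\lambda\in\cP(Z)$. There is a Borel map $s\colon Z\to X$ with $e(s(z))=z$ for $\lambda$-a.e.\ $z$.
\end{lemma}
\begin{proof}
Let $O_0=X,O_1,O_2,\dots$ be a base of $X$ consisting of nonempty open sets, and fix $x_i\in O_i$. Among the Borel sets $H$ with $e(O_i)\subset H\subset\overline{e(O_i)}$, let $H_i$ have least $\lambda$-measure (intersect a minimizing sequence). In particular $H_0=Z$. For $n\geq1$, the set $O_i$ is the union of the $O_j$ with $j$ in
\[
I(i,n)\coloneqq\{j\mid O_j\subset O_i,\ \diam O_j\leq1/n\}.
\]
The corresponding $H_j$ therefore cover $e(O_i)$, and by minimality they cover $H_i$ up to a Borel null set. Let $N$ be the union of these countably many null sets.

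For $z\notin N$, put $i_0(z)\coloneqq0$, and let $i_n(z)$ be the least $j\in I(i_{n-1}(z),n)$ with $z\in H_j$. By induction each $i_n$ is well-defined and Borel. The sets $O_{i_n(z)}$ decrease and their diameters tend to zero, so $s(z)\coloneqq\lim_{n}x_{i_n(z)}$ exists and is Borel in $z$. Since $z\in\overline{e(O_{i_n(z)})}$ for every $n$, continuity of $e$ gives $e(s(z))=z$. On $N$ we put $s\coloneqq x_0$.
\end{proof}

We now come to the statement behind both geodesics and duality.

\begin{proposition}\label{prop: key}
Let $\fm,\fn\in\cP_p^\sigma(E)$ and $w\coloneqq\mk_p^E(\fm^\bullet,\fn^\bullet)^p$.
\begin{enumerate}
\item\label{it: weighted} For every bounded Borel function $\zeta\colon\Omega\to(0,\infty)$,
\[
\sup_{(\Phi,\Psi)\in\mathcal{A}_p}J_\zeta(\Phi,\Psi)=\int_\Omega\zeta w\,d\sigma.
\]
The right-hand side bounds $J_\zeta(\Phi,\Psi)$ from above for every admissible pair, continuous or not.
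\item\label{it: couplings} There is a kernel $\gamma^\bullet\colon\Omega\to\cP(F)$ such that $\gamma^\omega$ is a $p$-optimal coupling of $\fm^\omega$ and $\fn^\omega$ for $\sigma$-a.e.\ $\omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
By homogeneity we may assume that $\tilde\sigma\coloneqq\zeta\sigma$ is a probability measure. It has the same null sets as $\sigma$. Put $\tilde\fm\coloneqq\fm^\bullet\otimes\tilde\sigma$ and $\tilde\fn\coloneqq\fn^\bullet\otimes\tilde\sigma$. For a.e.\ $\omega$, all couplings of $\fm^\omega$ and $\fn^\omega$ are concentrated on $E_\omega^2\subset F$. Hence by \eqref{eqn: reweight}, any admissible pair satisfies
\[
J_\zeta(\Phi,\Psi)=-\int_E\Phi\,d\tilde\fm-\int_E\Psi\,d\tilde\fn
=\int_\Omega\left(-\int_E\Phi\,d\fm^\omega-\int_E\Psi\,d\fn^\omega\right)d\tilde\sigma(\omega)\leq\int_\Omega w\,d\tilde\sigma.
\]
Let $M$ be the supremum in \eqref{it: weighted}. If $M=\infty$, then \eqref{it: weighted} follows.

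Suppose $M<\infty$. Theorem~\ref{thm: Kantorovich} gives $\tilde\gamma\in\Pi(\tilde\fm,\tilde\fn)$ with $\int\fc_p\,d\tilde\gamma=M$, and so $\tilde\gamma(F)=1$. Disintegrate $\tilde\gamma=\gamma^\bullet\otimes\tilde\sigma$ with respect to the map $F\ni(u,v)\mapsto\pi(u)$, whose fibers are the sets $E_\omega^2$. The two marginals of $\gamma^\bullet$ are then disintegrations of $\tilde\fm$ and $\tilde\fn$. By uniqueness, $\gamma^\omega\in\Pi(\fm^\omega,\fn^\omega)$ for a.e.\ $\omega$. Thus $w(\omega)\leq\int_F\dist_E^p\,d\gamma^\omega$ for a.e.\ $\omega$, and
\[
M\leq\int_\Omega w\,d\tilde\sigma\leq\int_\Omega\int_F\dist_E^p\,d\gamma^\omega\,d\tilde\sigma(\omega)=M.
\]
This proves \eqref{it: weighted}. Since $M$ is finite, it also forces $\gamma^\omega$ to be $p$-optimal for a.e.\ $\omega$. So \eqref{it: couplings} holds as soon as one weight has $\int_\Omega\zeta w\,d\sigma<\infty$, and $\zeta=1/(1+w)$ is such a weight.
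\end{proof}

\section{Proof of Theorem~\ref{thm: main}}\label{sec: proof}

\subsection{Complete, separable, metric}
Although the fibers vary, all conditional measures lie in the one separable space $\cP_p(E)$, and we work there.

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{it: complete}]
\textbf{(Metric):} Symmetry and the triangle inequality pass from $\mk_p^E$ to $\dmk$, the latter by Minkowski's inequality. In particular $\dmk$ is finite on $\cP^\sigma_{p,q}(E)$. It vanishes exactly when $\fm^\bullet=\fn^\bullet$ a.e., which means $\fm=\fn$.

\smallskip\noindent
\textbf{(Separability):} Let $q<\infty$, and let $\{\nu_k\}_{k\geq1}$ be dense in $\cP_p(E)$. To each $\fm\in\cP^\sigma_{p,q}(E)$ we attach the functions
\[
f_0^{\fm}\coloneqq\mk_p^E(\fo^\bullet,\fm^\bullet),\qquad
f_k^{\fm}\coloneqq\mk_p^E(\nu_k,\fm^\bullet)\quad\text{for }k\geq1.
\]
Since $|f_k^{\fm}-f_k^{\fo}|\leq f_0^{\fm}\in L^q(\sigma)$, the map $\fm\mapsto(f_k^{\fm}-f_k^{\fo})_{k=0}^K$ takes values in the separable space $L^q(\sigma)^{K+1}$. Choose a countable set $\mathcal{D}_K\subset\cP^\sigma_{p,q}(E)$ whose image is dense in the range of this map.

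For $\fm,\fn\in\cP^\sigma_{p,q}(E)$ and every $k\geq0$, we have $\mk_p^E(\fm^\bullet,\fn^\bullet)\leq f_k^{\fm}+f_k^{\fn}\leq2f_k^{\fm}+|f_k^{\fn}-f_k^{\fm}|$. Consequently
\[
\dmk(\fm,\fn)\leq2\Bigl\|\min_{0\leq k\leq K}f_k^{\fm}\Bigr\|_{L^q(\sigma)}+\sum_{k=0}^K\|f_k^{\fn}-f_k^{\fm}\|_{L^q(\sigma)}.
\]
The minimum tends to zero pointwise as $K\to\infty$ and is dominated by $f_0^{\fm}$, so the first term tends to zero. For fixed $K$, the sum can be made arbitrarily small by choosing $\fn\in\mathcal{D}_K$. Hence the countable set $\bigcup_K\mathcal{D}_K$ is dense.

\smallskip\noindent
\textbf{(Completeness):} It suffices to find a limit for a sequence in $\cP^\sigma_{p,q}(E)$ with $\dmk(\fm_\ell,\fm_{\ell+1})\leq2^{-\ell}$ for all $\ell\geq1$. The functions
\[
g_\ell\coloneqq\sum_{k\geq\ell}\mk_p^E(\fm_k^\bullet,\fm_{k+1}^\bullet)
\]
satisfy $\|g_\ell\|_{L^q(\sigma)}\leq2^{1-\ell}$, so $g_1$ is finite a.e. Thus for $\omega$ outside a Borel null set, $(\fm_\ell^\omega)_\ell$ is a Cauchy sequence in the complete space $\cP_p(E_\omega)$. Call its limit $\fm^\omega$, and put $\fm^\omega\coloneqq\fo^\omega$ on the null set. By Lemma~\ref{lem: kernel} this defines a kernel, so $\fm\coloneqq\fm^\bullet\otimes\sigma\in\cP_p^\sigma(E)$. Since $\mk_p^E(\fm_\ell^\bullet,\fm^\bullet)\leq g_\ell$ a.e., we get $\dmk(\fm_\ell,\fm)\leq2^{1-\ell}$. Hence $\fm$ lies in $\cP^\sigma_{p,q}(E)$ and is the required limit.
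\end{proof}

\subsection{Existence of geodesics}
We move mass along geodesics of the fibers, following the couplings of Proposition~\ref{prop: key}.

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{it: geodesic}]
Let $\mathcal{G}$ be the set of minimal geodesics $\rho$ in $E$ for which $\pi\circ\rho$ is constant. It is closed in $C([0,1];E)$ with the uniform metric, hence complete and separable. The continuous map $\rho\mapsto(\rho(0),\rho(1))$ sends $\mathcal{G}$ onto $F$, because the fibers are geodesic.

Given $\fm,\fn\in\cP^\sigma_{p,q}(E)$, take $\gamma^\bullet$ from Proposition~\ref{prop: key}~\eqref{it: couplings}. Apply Lemma~\ref{lem: section} to the endpoint map and $\lambda=\gamma^\bullet\otimes\sigma$. We obtain a Borel map $s\colon F\to\mathcal{G}$ such that, for $\sigma$-a.e.\ $\omega$ and $\gamma^\omega$-a.e.\ $(u,v)$, the curve $s(u,v)$ joins $u$ to $v$ within $E_\omega$. For $\tau\in[0,1]$, define
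\[
T_\tau(u,v)\coloneqq s(u,v)(\tau),\qquad
\fm_\tau^\omega\coloneqq(T_\tau)_\sharp\gamma^\omega,\qquad
\fm_\tau\coloneqq\fm_\tau^\bullet\otimes\sigma.
\]
Each $\fm_\tau^\bullet$ is a kernel with $\fm_\tau^\omega(E_\omega)=1$ a.e., and we have $\fm_0=\fm$ and $\fm_1=\fn$. The coupling $(T_{\tau_1},T_{\tau_2})_\sharp\gamma^\omega$ shows that, for a.e.\ $\omega$,
\[
\mk_p^E(\fm_{\tau_1}^\omega,\fm_{\tau_2}^\omega)\leq|\tau_1-\tau_2|\,\|\dist_E\|_{L^p(\gamma^\omega)}=|\tau_1-\tau_2|\mk_p^E(\fm^\omega,\fn^\omega).
\]
The case $\tau_1=0$ shows that $\fm_\tau^\omega$ has finite $p$th moment. Taking norms in $L^q(\sigma)$ gives
\[
\dmk(\fm_{\tau_1},\fm_{\tau_2})\leq|\tau_1-\tau_2|\,\dmk(\fm,\fn),
\]
and in particular $\fm_\tau\in\cP^\sigma_{p,q}(E)$. Strict inequality for some $\tau_1<\tau_2$ would contradict the triangle inequality along $\fm_0,\fm_{\tau_1},\fm_{\tau_2},\fm_1$. So $(\fm_\tau)_{\tau\in[0,1]}$ is a minimal geodesic from $\fm$ to $\fn$.
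\end{proof}

\subsection{Duality}
It remains to optimize Proposition~\ref{prop: key}~\eqref{it: weighted} over the weight. We first check that positive continuous weights suffice to compute an $L^r$ norm.

\begin{lemma}\label{lem: norm}
If $w\colon\Omega\to[0,\infty)$ is Borel and $1\leq r\leq\infty$, then
\[
\|w\|_{L^r(\sigma)}=\sup_{\zeta\in\mathcal{Z}_{r',\sigma}}\int_\Omega\zeta w\,d\sigma.
\]
\end{lemma}
\begin{proof}
H\"older's inequality gives ``$\geq$'', and for $r=1$ the weight $\zeta\equiv1$ gives equality. Let $r>1$, so that $r'<\infty$. Since $\|\min\{w,k\}\|_{L^r(\sigma)}$ increases to $\|w\|_{L^r(\sigma)}$, it is enough to prove ``$\leq$'' for bounded $w$. Then $g\mapsto\int_\Omega gw\,d\sigma$ is continuous on $L^{r'}(\sigma)$, and its supremum over the nonnegative $g$ in the closed unit ball is $\|w\|_{L^r(\sigma)}$. Each such $g$ is a limit of elements of $\mathcal{Z}_{r',\sigma}$. Indeed, take $g_k\in C_b(\Omega)$ converging to $g$ in $L^{r'}(\sigma)$, and divide $|g_k|+1/k$ by the larger of $1$ and its norm.
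\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~\eqref{it: duality}]
Let $w\coloneqq\mk_p^E(\fm^\bullet,\fn^\bullet)^p$. Lemma~\ref{lem: norm} and Proposition~\ref{prop: key}~\eqref{it: weighted} give
\[
\dmk(\fm,\fn)^p=\|w\|_{L^r(\sigma)}
=\sup_{\zeta\in\mathcal{Z}_{r',\sigma}}\int_\Omega\zeta w\,d\sigma
=\sup_{\zeta\in\mathcal{Z}_{r',\sigma}}\ \sup_{(\Phi,\Psi)\in\mathcal{A}_p}J_\zeta(\Phi,\Psi),
\]
which is \eqref{eqn: dual}.

Now let $E$ be locally compact, and let $\Psi\in C_b(E)$. Then $S_p\Psi$ is bounded, since $-\Psi\leq S_p\Psi\leq\sup|\Psi|$. It is also Borel. Indeed, $\{S_p\Psi>a\}$ is the projection to $E$ of an open subset of the locally compact, separable metric space $F$, and so is a countable union of compact sets. Thus $(S_p\Psi,\Psi)$ is admissible, and Proposition~\ref{prop: key}~\eqref{it: weighted} with H\"older's inequality gives ``$\geq$'' in \eqref{eqn: dual transform}.

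For ``$\leq$'', fix $(\Phi,\Psi)\in\mathcal{A}_p$ and $\zeta\in\mathcal{Z}_{r',\sigma}$. Since $\pi_\sharp\fm=\pi_\sharp\fn$, passing to $(\Phi+a,\Psi-a)$ for a constant $a$ does not change $J_\zeta$. We may therefore assume $\Psi\leq0$. Choose $\eta_k\in C_c(E)$ with $0\leq\eta_k\leq1$ and $\eta_k\to1$ pointwise. Then $\eta_k\Psi\in\mathcal{C}$ and $\eta_k\Psi\geq\Psi$, so $S_p(\eta_k\Psi)\leq S_p\Psi\leq\Phi$. By dominated convergence,
\[
J_\zeta(S_p(\eta_k\Psi),\eta_k\Psi)\geq J_\zeta(\Phi,\eta_k\Psi)\xrightarrow{k\to\infty}J_\zeta(\Phi,\Psi).
\]
Hence the supremum in \eqref{eqn: dual transform} is at least the one in \eqref{eqn: dual}, and \eqref{eqn: dual transform} follows.
\end{proof}

\end{document}
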